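# Near-Universally-Optimal Differentially Private Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private graph algorithm is universally optimal if, on every public topology, it is as accurate as the best private algorithm designed for that topology. Hladík and Tětek obtained this guarantee, up to a logarithmic factor, for minimum spanning trees under pure differential privacy. We obtain it, up to polylogarithmic factors, for shortest paths under approximate differential privacy with the $\ell_\infty$ neighbor relation.

On every directed or undirected graph, the optimal error of releasing an $s$–$t$ path is $\tilde\Theta(\Lambda/\varepsilon)$. Here $\Lambda$ is the largest value of $\ell j^{3/2}$ such that some $s$–$t$ path has $j$ independent detours, each bypassing at least $\ell$ edges. A single polynomial-time mechanism attains this bound without computing $\Lambda$. Its main ingredient is a private procedure that certifies that different parts of a near-shortest path cannot interact.

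## 1 Introduction

Route planning is the motivating example of edge-weight differential privacy [Sea16]. The road map is public, the travel times come from private data, and we want to publish a fast route from $s$ to $t$. One driver affects every road that they use. We therefore work with the $\ell_\infty$ neighbor relation, under which every weight may change by up to 1.

Two generic mechanisms apply. Suppose that the graph has $m$ edges and that its $s$–$t$ paths have at most $D$ edges. Adding Gaussian noise to the weights gives error $\tilde O(D\sqrt m/\varepsilon)$, and the exponential mechanism gives $\tilde O(D^2/\varepsilon)$. Neither bound tells us what privacy really costs on a given network.

Hladík and Tětek [HT24] raised this kind of question and answered it for minimum spanning trees under pure differential privacy. They proposed shortest-path problems and approximate differential privacy as further targets. Their analysis uses the exchange property of spanning trees, which paths lack: two detours that are feasible separately may collide when taken together.

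In this paper, we determine the cost of privately releasing a shortest path on every graph. A *$(j,\ell)$-chain* is an $s$–$t$ path with $j$ detours that can be taken in any combination, each bypassing at least $\ell$ edges (Definition 2.1). Let $\Lambda=\Lambda(G,s,t)$ be the maximum of $\ell j^{3/2}$ over all chains.

**Theorem 1.1.** *Let $G$ be a directed or undirected graph on $n$ vertices with terminals $s,t$. Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/(5\sqrt n)$.*

1. *Every $(\varepsilon,\delta)$-differentially private mechanism for releasing an $s$–$t$ path in $G$ has expected error $\Omega(\Lambda/\varepsilon)$ on some nonnegative weights.*
2. *A polynomial-time $(\varepsilon,\delta)$-differentially private mechanism has expected error $O(\Lambda\log^{10}(n/\delta)/\varepsilon)$ on all nonnegative weights.*

Thus independent detours are the only obstacle to private routing, up to polylogarithmic factors. The parameter separates instances that look alike. In a ladder, $\Lambda=\Theta(n^{3/2})$ if the terminals are at opposite ends, but $\Lambda=\Theta(n)$ if they are the ends of the first rung. For $\sqrt n$ copies of $K_{2,\sqrt n}$ joined in series, $\Lambda=\Theta(n^{3/4})$, whereas both generic bounds are $\tilde O(n/\varepsilon)$.

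### 1.1 Technical Overview

**Lower bound.** A chain encodes $j$ threshold decisions, and one individual can influence all of them. A fingerprinting argument shows that they cannot be made reliably at margin $\sqrt j/\varepsilon$ per edge. This gives error $j\cdot\ell\cdot\sqrt j/\varepsilon$.

**Paths with few edges.** To find a path with $k$ edges, select its midpoint privately and recurse. Each level makes twice as many selections as the previous one, but with half the sensitivity. The total error is $\tilde O(k^{3/2}/\varepsilon)$.

**Paying only for real choices.** Midway through this recursion we have a sequence of waypoints, separated by *gaps* of at most $H$ edges. To match the lower bound, we can afford only about $(\Lambda/H)^{2/3}$ noisy selections at this scale. All other gaps must be split for free. We split them at randomly sampled vertices that lie on every near-optimal path, since these vertices are the same for neighboring inputs.

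A gap is likely to resist such a split only if it has a large detour. If the detours of different gaps are independent, they form a chain, so few gaps resist. In a general graph, however, the detours may all use one hub, or lie in a loop created by an earlier noisy choice. They then say nothing about $\Lambda$.

**Certifying independence.** We call a gap *cold* once its independence has been certified, and *hot* otherwise. At each scale we reroute all hot gaps together, charging a toll for each edge. The new route may join and leave cold stretches anywhere, without paying this toll on them. If many new parts overlapped substantially, uncrossing them would save more tolls than near-optimality permits.

Consequently, most new parts have cut vertices near both ends, and the exceptions form a chain. We find the cut vertices privately and declare the part between them cold. When the scale shrinks by a factor of 64, the number of paid selections grows only by a factor of $16=64^{2/3}$. This is exactly the rate that the lower bound allows.

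### 1.2 Related Work

| problem | privacy | guarantee | error | reference |
|---|---|---|---|---|
| spanning tree | pure, $\ell_1$ and $\ell_\infty$ | every graph | optimal within $O(\log n)$ | [HT24] |
| spanning tree | approximate, $\ell_\infty$ | worst case | $\tilde\Theta(n^{3/2})$ | [PRWZ25] |
| shortest path | pure and approximate, $\ell_1$ | worst case | $\tilde\Theta(n)$ | [Sea16] |
| shortest path | approximate, $\ell_\infty$ | every graph | $\tilde\Theta(\Lambda)$ | this paper |

*Table 1: Error bounds for constant $\varepsilon$.*

**Private paths and distances.** Sealfon [Sea16] releases paths by perturbing the weights, and proves a lower bound on a path with doubled edges. Our chains generalize that instance. Much later work concerns the different task of releasing distances under the $\ell_1$ relation, for example [GKMN22, CNX22].

**Topology-dependent bounds.** We use universal optimality in the sense of distributed computing [HWZ21], as adapted to privacy in [HT24]. Imola, Pagh and Retschmeier [IPR26] prove lower bounds under approximate privacy and the $\ell_1$ relation for spanning trees and hierarchical clustering on well-connected graphs. We know of no published topology-by-topology characterization for shortest paths under approximate privacy.

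**Techniques.** Midpoint recursion is classical, and Kumabe and Yoshida [KY23] use a randomized version for Lipschitz shortest-path algorithms. Releasing a stable value after a private test comes from propose-test-release [DL09, ST13], and paying only for unstable queries appears in [BTT18]. Hitting long paths with sampled vertices goes back to [UY91]. The fingerprinting calculation in Section 4 is standard [BUV14, DSSUV15, SU17].

### 1.3 Future Work

Our logarithmic factor is large, and we have not optimized it. The theorem concerns one pair of terminals, so it does not settle the release of a whole shortest-path tree. The mechanism also needs $\delta>0$, and its analysis does not give the corresponding result for the $\ell_1$ relation.

## 2 Preliminaries

The graph $G=(V,E)$ is simple, public, and either directed or undirected. It contains an $s$–$t$ path. The weights $w\in\mathbb R_{\ge0}^E$ are private. A *path* repeats no vertex, while a *walk* may. We write $|W|$ for the number of edges of a walk and $P[x,y]$ for a subpath. Erasing the loops of a walk gives a path of no greater weight. The *error* of an $s$–$t$ path is its weight minus the $s$–$t$ distance. Running times count arithmetic and sampling operations on reals.

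### 2.1 Differential Privacy

Weights $w,w'$ are *neighbors* if $\|w-w'\|_\infty\le1$. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(w)\in S]\le e^\varepsilon\Pr[\mathcal A(w')\in S]+\delta$$
for all neighbors and all events $S$. A function has *sensitivity* $\Delta$ if it changes by at most $\Delta$ between neighbors.

Under adaptive composition the parameters add up. Moreover, $k$ adaptively chosen $(\varepsilon_0,\delta_0)$-DP mechanisms are together
$$\left(\varepsilon_0\sqrt{2k\ln(1/\delta')}+k\varepsilon_0(e^{\varepsilon_0}-1),\ k\delta_0+\delta'\right)\text{-DP}$$
for every $\delta'>0$ [DRV10].

A *stable release* publishes a function of $w$ and the transcript so far, with the following property: whenever that transcript can arise from $w$, the value is the same for all neighbors of $w$. Stable releases cost no privacy. Indeed, for a fixed pair of neighbors, the value is a common function of the transcript in both executions.

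### 2.2 Chains and Cut Vertices

**Definition 2.1.** A *$(j,\ell)$-chain* consists of an $s$–$t$ path $Y$, edge-disjoint subpaths $Y_1,\dots,Y_j$ of $Y$, and paths $Q_1,\dots,Q_j$ such that:

- $Q_i$ has the same ends as $Y_i$ and omits at least $\ell$ edges of $Y_i$;
- replacing any subset of the $Y_i$ by the corresponding $Q_i$ gives a path.

We let $\Lambda$ be the maximum of $\ell j^{3/2}$ over all chains. It is zero if the $s$–$t$ path is unique.

If $Q_i$ omits $\ell$ vertices of $Y_i$, then it also omits at least $\ell$ edges.

Given vertices $a,b$ of a graph $\Gamma$, a *cut vertex* is a vertex on every $a$–$b$ path. This includes $a$ and $b$.

**Fact 2.2.** *Suppose that $\Gamma$ has an $a$–$b$ path $P$.*

1. *The cut vertices appear in the same order on every $a$–$b$ path.*
2. *Let $a=z_0,\dots,z_q=b$ be distinct cut vertices in this order, and let $Q_i$ be any $z_{i-1}$–$z_i$ path in $\Gamma$. Then $Q_1\cdots Q_q$ is a path.*
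3. *Some two $a$–$b$ paths share only cut vertices. Hence, given $u$ vertices that are not cut vertices, some $a$–$b$ path omits at least $u/2$ of them.*

*Proof.* If $z$ precedes $z'$ on $P$ and follows it on $P'$, then $P[a,z]P'[z,b]$ avoids $z'$. This proves (1).

For (2), let $z$ be a cut vertex. Consider a walk from $a$ that visits $z$ only at its end, and a walk to $b$ that visits $z$ only at its start. They meet only in $z$, since otherwise we could bypass $z$. Applied at $z_i$ to $P[a,z_{i-1}]Q_i$ and $P[z_i,b]$, this shows that $Q_iP[z_i,b]$ is a path. Applied at $z_{i-1}$, it then shows inductively that $Q_1\cdots Q_iP[z_i,b]$ is a path.

Part (3) is Menger's theorem, with capacity 2 on cut vertices and 1 on other vertices. ∎

By adding a source and a sink, we also apply (1) and (3) to paths between two vertex sets.

### 2.3 Universal Optimality

Let $R(\mathcal A,G,s,t)$ be the supremum over $w$ of the expected error of $\mathcal A$. An $(\varepsilon,\delta)$-DP mechanism $\mathcal A$ is *universally optimal up to a factor $f$* if
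$$R(\mathcal A,G,s,t)\le O(f)\cdot R(\mathcal A^*,G,s,t)$$
for all $G,s,t$ and all $(\varepsilon,\delta)$-DP mechanisms $\mathcal A^*$.

### 2.4 Exponential Mechanism

A call to our primitive **Select** receives a public list of $\mathrm{poly}(n)$ candidates with private scores. Whether a score is infinite will always be public, and we discard such candidates. A *batch of size $k$* consists of at most $k\le\mathrm{poly}(n)$ adaptively chosen calls. We will use at most $B=O(\log^3n)$ batches.

**Fact 2.3.** *For some $\kappa=O(\log^3n\cdot\log^{3/2}(n/\delta)/\varepsilon)$ with $\kappa\ge1$, Select can be implemented so that:*

- *each batch is $(\varepsilon/(2B),\delta/B)$-DP;*
- *in a batch of size $k$, a call whose scores have sensitivity $\Delta$ always returns a candidate whose score is within $\kappa\Delta\sqrt k$ of the minimum.*

*Proof.* The $\varepsilon_0$-DP exponential mechanism on $N$ candidates loses at most $(2\Delta/\varepsilon_0)\ln(N/\beta)$, except with probability $\beta$ [MT07]. In the exceptional case, return a true minimizer instead. For $\varepsilon_0\le1$, the result is $(\varepsilon_0,4\beta)$-DP. Take $\beta=\delta/(8kB)$ and $\varepsilon_0=\Theta\big(\varepsilon/(B\sqrt{k\ln(2B/\delta)})\big)$, and compose. ∎

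## 3 Simple Mechanism for Walks with Few Edges

In this section, we analyze midpoint recursion. We state the result for an auxiliary graph, whose arcs will later represent long pieces of a route.

**Lemma 3.1.** *Consider a public directed multigraph of size $\mathrm{poly}(n)$ whose arc prices have sensitivity $\Delta$. Let $k$ be a power of two, and fix two nodes joined by a walk of at most $k$ arcs. Using $1+\log_2k$ batches, we can find such a walk whose price is within $4\kappa\Delta k^{3/2}$ of the cheapest such walk.*

*Proof.* Add a free loop at each node, so that we may require exactly $k$ arcs. At level $i=0,\dots,\log_2k-1$, we have $2^i$ consecutive pairs of nodes, each to be joined by $k/2^i$ arcs. For each pair, Select a midpoint, scored by the price of the cheapest walk with that midpoint. The sensitivity is $\Delta k/2^i$. In a batch of size $2^i$, the sum of the optimal prices therefore increases by at most $\kappa\Delta k2^{i/2}$.

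A final batch of size $k$ chooses among parallel arcs and loses at most $\kappa\Delta k^{3/2}$. The total loss is at most $\big(1+\frac1{\sqrt2-1}\big)\kappa\Delta k^{3/2}$. ∎

## 4 Lower Bound for Shortest Paths

In this section, we prove the first part of Theorem 1.1.

**Theorem 4.1.** *If $G$ has a $(j,\ell)$-chain, $\varepsilon\le1$ and $\delta\le\varepsilon/(5\sqrt n)$, then every $(\varepsilon,\delta)$-DP mechanism has expected error $\Omega(\ell j^{3/2}/\varepsilon)$ on some weights.*

*Proof.* We first simplify the chain. Cut $Q_i$ at its vertices on $Y_i$. Each omitted edge of $Y_i$ is jumped over by one of the resulting segments, in the forward direction. Call such a segment an *ear*, and the part of $Y_i$ between its ends its *span*.

Take a minimal family of spans covering the omitted edges, sort it, and keep either the odd or the even members. This gives edge-disjoint spans of total length $\ell_i\ge\ell/2$. The path $Y$ and all retained ears form cycles in series. An $s$–$t$ path in this subgraph chooses between each ear and its span.

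Given an integer $M\ge1$ and $x\in\{0,\dots,M\}^j$, define weights as follows.

- Each spanned edge of $Y_i$ has weight $x_i$, and the other edges of $Y$ have weight 0.
- Each ear has total weight $M/2$ times the length of its span.
- Every remaining edge has weight $nM$.

Let $y_i\in[0,1]$ be the fraction of the spanned edges of $Y_i$ that the output bypasses. Put $y=0$ if the output leaves the subgraph, in which case it is at least as heavy as $Y$. The error is at least
$$\frac\ell2\sum_{i=1}^j\Big[(x_i-M/2)_+-y_i(x_i-M/2)\Big],\tag{1}$$
where every summand is nonnegative.

Suppose first that $\sqrt j<25\varepsilon$. Take $M=1$ and the neighboring inputs $x=\mathbf0$ and $x=\mathbf1$. The average $\bar y$ satisfies $\mathbb E_{\mathbf1}\bar y\le e\,\mathbb E_{\mathbf0}\bar y+1/5$. So $\mathbb E_{\mathbf0}\bar y\ge1/5$ or $1-\mathbb E_{\mathbf1}\bar y\ge1/5$. By (1), the expected error on one of the inputs is at least $\ell j/20$, which suffices.

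Otherwise, let $M=\lfloor\sqrt j/(25\varepsilon)\rfloor$. Draw $p$ uniformly from $[0,1]^j$. Let $x=u_1+\dots+u_M$, where the bits $u_{ki}\sim\mathrm{Bernoulli}(p_i)$ are independent given $p$. Then $x_i$ is uniform on $\{0,\dots,M\}$, so $\mathbb E(x_i-M/2)_+\ge M/8$. Also, $\mathbb E[p_i\mid x]=(x_i+1)/(M+2)$. If the expected error were at most $\ell jM/32$, then (1) would give
$$\sum_{k=1}^M\mathbb E\langle y,u_k-p\rangle=\frac2{M+2}\sum_i\mathbb E\big[y_i(x_i-M/2)\big]\ge\frac j{24}.\tag{2}$$

Fix $k$ and let $Z=\langle y,u_k-p\rangle$. Define $Z'$ in the same way, but run the mechanism with $u_k$ replaced by a fresh sample. Then $\mathbb EZ'=0$ and $\mathbb EZ'^2\le j/4$, so $\mathbb EZ'_+=\mathbb EZ'_-\le\sqrt j/4$. Both variables lie in $[-j,j]$. Integrating the privacy inequality over their tails gives
$$\mathbb EZ\le(e^\varepsilon-e^{-\varepsilon})\sqrt j/4+2\delta j\le\varepsilon\sqrt j.$$
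The left side of (2) is thus at most $M\varepsilon\sqrt j\le j/25$, a contradiction. ∎

## 5 Shrinking a Skeleton

In this section, our goal is Lemma 5.4, which describes one stage of the mechanism. A stage has three steps: rerouting, promotion and splitting.

### 5.1 Gaps and Skeletons

**Definition 5.1.** A *gap* $g$ has public ends $a_g,b_g$, an integer *limit* $k_g\ge0$, and a *toll* $\lambda_g\ge0$. In this gap, a walk $W$ *costs* $w(W)+\lambda_g|W|$. Let $c(g)$ be the least cost of an $a_g$–$b_g$ walk with at most $k_g$ edges, and fix a path $P(g)$ attaining it.

A *skeleton* is a public sequence of gaps of finite cost, joined end to end from $s$ to $t$. Each gap is labeled *hot* or *cold*. The cost of the skeleton is $\sum_gc(g)$.

A stage has a scale $H$, which is a power of 64, and a budget $K\ge64$, which is a power of two. Both are at most $\mathrm{poly}(n)$. We put
$$h=\frac H{64},\qquad h'=\frac H{64^2},\qquad\alpha=2h',\qquad r=\frac h4,$$
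$$\sigma=3\kappa H\sqrt K,\qquad\theta=32\sigma,\qquad\lambda=\frac{38\theta}r.$$
Thus $\sigma$ bounds the loss of Select for sensitivity $3H$ in a batch of size $K$. The next stage has parameters $(H/64,16K)$, so it uses $\theta/16$ and $\alpha/64$.

For $\tau\ge0$, let $\Gamma^\tau(g)$ be the union of all $a_g$–$b_g$ walks with at most $k_g+\alpha$ edges and cost at most $c(g)+\tau$. If $k_g\le H$, then neighbors $w,w'$ satisfy
$$\Gamma^\tau_w(g)\subseteq\Gamma^{\tau+3H}_{w'}(g).\tag{3}$$

**Definition 5.2.** A set of gaps, each with distinct ends, is *serial* if some $s$–$t$ path $Y$ has edge-disjoint subpaths $Y[a_g,b_g]$ with the following property. Replacing any subset of them by arbitrary $a_g$–$b_g$ paths in the respective graphs $\Gamma^\theta(g)$ gives a path.

A serial set has at most $n$ members, and its subsets are serial.

**Definition 5.3.** A skeleton is *$(H,K)$-valid* if:

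- every cold gap has limit at most $h$;
- the sum of $\max\{1,\lceil k_g/H\rceil\}$ over the hot gaps is at most $K/4$;
- the cold gaps are partitioned into serial sets, called *cohorts*.

**Lemma 5.4.** *Let $64^2\le H\le64^2\Lambda$ and $J=(\Lambda/H)^{2/3}\log^{5/3}n$. Consider an $(H,K)$-valid skeleton with $O(\log n)$ cohorts. Using $O(\log n)$ batches and a stable release, one stage either aborts or returns an $(H/64,16K)$-valid skeleton with at most one more cohort.*

*It aborts with probability $O(J/K)$. The increase in cost is bounded by a nonnegative random variable of expectation $O(\kappa H\sqrt K\,(K+J))$.*

### 5.2 Rerouting

A *route* leads from $s$ to $t$ by steps of two kinds.

- A **leg** from $v$ to $v'$ is a new gap with limit $H$ and toll $\lambda$. Its *price* is its cost.
- A **ride** from $v$ to $v'$ takes a nonempty interval of consecutive cold gaps. It moves the start of the first gap to $v$ and the end of the last gap to $v'$, keeping their limits and tolls. These one or two gaps are its *stubs*. Its *price* is the sum, over the stubs, of $(\text{new cost}-\text{old cost})_+$.

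The rides must use disjoint intervals of the skeleton, in increasing order. Every price is nonnegative and has sensitivity at most $H$.

Routes are walks in an auxiliary multigraph. If the skeleton has $N_0$ gaps, its nodes are the pairs $(v,i)$ with $0\le i\le N_0$. A step leads from $(v,i)$ to $(v',i')$ with $i'\ge i$, and a ride may use only gaps with indices in $(i,i']$. The terminals are $(s,0)$ and $(t,N_0)$.

**Algorithm 5.5 (Rerouting).** Use Lemma 3.1 to find a route of at most $K$ steps. Its gaps form the new skeleton. Legs and stubs are hot, and the inner gaps of rides stay cold.

The price of this route is within $4\kappa HK^{3/2}\le2K\sigma$ of the minimum over routes of at most $K$ steps.

**Lemma 5.6.** *A route of at most $K$ steps exists, and rerouting increases the cost by $O(K\theta)$.*

*Proof.* Cut the paths $P(g)$ of the hot gaps into at most $K/4$ legs, and ride along each maximal cold interval. This route has at most $K/2+1$ steps and price at most $\sum_{g\text{ hot}}c(g)+\lambda HK/4$. The skeleton of any route costs at most its price plus $\sum_{g\text{ cold}}c(g)$. Finally, $\lambda H=O(\theta)$. ∎

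### 5.3 Promotion

Let $g_1,\dots,g_N$ be the skeleton after rerouting, and write $P_i=P(g_i)$. All definitions in this subsection refer to this fixed skeleton.

Let $\mathcal W_i^\tau$ consist of the walks between the ends of $g_i$ that cost at most $c(g_i)+\tau$. We allow them $H+\alpha$ edges if $g_i$ is a leg, and $k_{g_i}$ edges otherwise. Let $\mathcal W_0^\tau$ and $\mathcal W_{N+1}^\tau$ contain just the trivial walks at $s$ and at $t$. Let $\Gamma_i^\tau$ be the union of $\mathcal W_i^\tau$, and define
$$L_k^\tau=\bigcup_{i<k}V(\Gamma_i^\tau),\qquad R_k^\tau=\bigcup_{i>k}V(\Gamma_i^\tau).$$

Distinct vertices $z,z'$ are *$\tau$-gates* of a leg $g_k$ if $L_k^\tau\cap R_k^\tau=\emptyset$ and every $L_k^\tau$–$R_k^\tau$ path in $\Gamma_k^\tau$ visits $z$ and later $z'$. Let $\mathrm{sep}(z,z')$ be the infimum of the $\tau\ge0$ for which this fails, capped at $3\theta$. Set $\mathrm{sep}(z,z)=3\theta$. Failure is monotone in the graphs $\Gamma_i^\tau$, which obey (3). Hence $\mathrm{sep}$ has sensitivity $3H$.

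A *proposal* for a leg from $a$ to $b$ divides it into three gaps, from $a$ to $z$, from $z$ to $z'$, and from $z'$ to $b$. They have toll $\lambda$, their limits sum to at most $H$, and the outer two limits are at most $h$. The middle gap is omitted if $z=z'$. The *excess* of a proposal is its total cost minus the cost of the leg.

**Algorithm 5.7 (Promotion).** In a batch of size $K$, make one call to Select for each leg. The candidates are the proposals, with score $\max\{\text{excess},\,3\theta-\mathrm{sep}(z,z')\}$, and the candidate "fail", with score $2\sigma$.

Apply the selected proposals. Their outer gaps are hot, and their middle gaps form a new cold cohort. Failed legs stay hot. Abort if more than $K/64$ legs fail.

A leg that has a proposal of score zero does not fail. Every selected proposal has score at most $3\sigma<\theta$.

**Lemma 5.8.** *Promotion increases the cost by at most $K\theta$, and the new cohort is serial.*

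*Proof.* Each selected proposal has excess below $\theta$, which proves the first claim. It also implies that the middle gap $g$ of a leg $g_k$ satisfies $\Gamma^\theta(g)\subseteq\Gamma_k^{2\theta}$: extend each of its walks by the optimal paths of the outer gaps. The ends $z,z'$ of $g$ are $2\theta$-gates.

Let $Y$ be any $s$–$t$ path in $\Gamma=\bigcup_i\Gamma_i^{2\theta}$. Take its first vertex in $R_k^{2\theta}$, and its last vertex in $L_k^{2\theta}$ before that. All edges between these two vertices belong to $\Gamma_k^{2\theta}$. So $Y$ visits $z$ and then $z'$, no later than its first vertex in $R_k^{2\theta}$. The gates of later legs lie in $R_k^{2\theta}$.

Thus the gates are cut vertices of $\Gamma$, and they occur in the order of the skeleton. Fact 2.2(2) finishes the proof. ∎

It remains to show that few legs fail. From now on we fix $\tau=3\theta$ and drop the superscript. Call a leg $g_k$ *long* if $|P_k|>2h$. Every other leg has a proposal of score zero with $z=z'$.

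An *overlap* consists of indices $i<i'$, walks $W\in\mathcal W_i$ and $W'\in\mathcal W_{i'}$, and an occurrence of the same vertex $y$ in each walk. It *covers*:

- every index strictly between $i$ and $i'$;
- the index $i$, if $g_i$ is a leg and $W$ has at least $r$ edges after $y$;
- the index $i'$, if $g_{i'}$ is a leg and $W'$ has at least $r$ edges before $y$.

**Lemma 5.9 (Uncrossing).** *At most $K/128$ long legs are covered by overlaps.*

*Proof.* Suppose that $q$ long legs are covered. Take a minimal family of overlaps covering them, and sort the covered intervals. By minimality, intervals two places apart have an index strictly between them. So overlaps at least four places apart have disjoint ranges $[i,i']$. Some subfamily with disjoint ranges therefore covers at least $q/4$ long legs, and each of its members covers at least one.

For each member, replace $g_i,\dots,g_{i'}$ by the part of $W$ before $y$, followed by the part of $W'$ after $y$. We turn the result into a route as follows.

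A part that comes from a ride becomes a stub of the shortened ride. It respects the limit of its gap and raises the price by at most $3\theta$. No ride is cut in two, because each overlap covers a leg.

The parts that come from legs form one walk, which we cut into new legs. Let $e\le2$ be the number of legs among $g_i,g_{i'}$.

- If some leg lies strictly between $i$ and $i'$, we have removed at least $e+1$ legs. The walk has at most $e(H+\alpha)\le(e+1)H$ edges.
- Otherwise $i$ or $i'$ is covered. The walk then has at most $e(H+\alpha)-r\le eH$ edges.

In both cases the number of steps does not increase.

Each overlap adds at most $6\theta$ to the price, and each covered long leg saves at least $\lambda r=38\theta$. Our route was within $2K\sigma$ of the minimum, so $32\theta\cdot q/4\le2K\sigma$. This gives $q\le K/128$. ∎

**Lemma 5.10.** *At most $4(\Lambda/r)^{2/3}+4$ uncovered long legs fail.*

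*Proof.* Let $g_k$ be an uncovered long leg, and number the vertices of $P_k$ from $0$ to $|P_k|$. Then $L_k\cap R_k=\emptyset$. Moreover, $L_k$ meets $P_k$ only before position $r$, and $R_k$ meets it only after position $|P_k|-r$. Call the subpath from position $r$ to position $|P_k|-r$ the *core*.

Suppose that each of the ranges $[r,h]$ and $[|P_k|-h,|P_k|-r]$ contains a vertex lying on all $L_k$–$R_k$ paths in $\Gamma_k$. By Fact 2.2(1), these two vertices are $3\theta$-gates. Cutting $P_k$ at them gives a proposal of score zero.

So if the leg fails, one of the ranges contains no such vertex. That range has more than $3r$ vertices. By Fact 2.2(3), some $L_k$–$R_k$ path $Q_k$ in $\Gamma_k$ omits at least $r$ core vertices.

Let $k_1<\dots<k_q$ be the indices of the failed uncovered long legs. Choose a *marker* in the core of each of the legs $k_1,k_5,k_9,\dots$. For a marker $v$ in leg $k$, the sets
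$$L_k\cup V(P_k[a_{g_k},v])\qquad\text{and}\qquad V(P_k[v,b_{g_k}])\cup R_k$$
meet only in $v$. The *region* between two consecutive markers consists of the two facing parts of their paths $P_k$ and all graphs $\Gamma_i$ in between. Define the first and last regions likewise, using $s$ and $t$. Any paths chosen across the regions then concatenate to an $s$–$t$ path.

Consider the region between $k_1$ and $k_5$; the later regions between markers are handled in the same way. We construct two paths across it.

The first follows the paths $P_i$, with loops erased separately before and after the core of $k_3$. It contains that whole core.

For the second, note that the first vertex of $Q_{k_3}$ lies in some $\Gamma_i$ with $i<k_3$. It also lies in $R_{k_2}$, so $i\ge k_2$. We can therefore reach it from the left marker while staying in the region and in $L_{k_3}$. Symmetrically, we can continue from the last vertex of $Q_{k_3}$ to the right marker within the region and $R_{k_3}$. After loop erasure, this path omits at least $r$ vertices of the core.

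We have built a $(\lfloor(q-1)/4\rfloor,r)$-chain. The bound follows from the definition of $\Lambda$. ∎

### 5.4 Splitting

All cold gaps now have limit at most $H$. Publish a fresh set $Z$ that contains each vertex independently with probability $p=\min\{1,(\ln n)/h'\}$.

For a cold gap $g$ and $z\in Z\setminus\{a_g,b_g\}$, define the *margin*
$$\mu(z)=\min\Big\{\theta,\ \inf\{\tau\ge0:\Gamma^\tau(g)\text{ has an }a_g\text{–}b_g\text{ path avoiding }z\}\Big\}.$$
It has sensitivity $3H$ by (3), and it is zero unless $z$ lies on $P(g)$. The *splitters* of $g$ are the vertices of margin above $\theta/2$, listed in their order on $P(g)$. They divide $g$ into *children*, each with limit $h'$ and toll $\lambda_g$.

Consider the walks with at most $k_g$ edges in total that consist of one walk of at most $h'$ edges for each child. Let $x(g)\in[0,\infty]$ be the least cost of such a walk minus $c(g)$. The *doubt* of $g$ is
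$$d(g)=\min\Big\{\theta/4,\ \max\big\{x(g),\ \max_z\min\{\mu(z),\theta-\mu(z)\}\big\}\Big\}.$$
An empty maximum is zero.

**Lemma 5.11.** *If $d(g)<\theta/4$, then all neighbors of $w$ give the same list of splitters. The doubt has sensitivity $3H$.*

*Proof.* If $d(g)<\theta/4$, no margin lies in $[\theta/4,3\theta/4]$. Since $3H<\theta/4$, a neighbor $w'$ has the same set of splitters. They are cut vertices of $\Gamma_w^{\theta/2}(g)$, which contains the optimal paths for both $w$ and $w'$. Their order is therefore the same.

For a fixed list, $x(g)$ has sensitivity $2H$ or is always infinite. This proves the sensitivity bound whenever one of the two doubts is below $\theta/4$. Otherwise the two doubts are equal. ∎

**Algorithm 5.12 (Splitting).** Use one batch of size $K$.

1. Repeat $K/64$ times, or until no cold gap remains: Select a cold gap, with score $-d(g)$, and make it hot.
2. Select between "pass", whose score is the largest remaining doubt, and "abort", whose score is $3\sigma$.
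3. On "pass", publish the splitters of all cold gaps. Replace each cold gap by its children, which inherit its cohort.

On "pass", every remaining doubt is at most $4\sigma=\theta/8$. By Lemma 5.11, step 3 is a stable release.

**Lemma 5.13.** *After splitting, each cohort is serial for the parameters of the next stage.*

*Proof.* Let $g'$ be a child of $g$. Take a walk for $g'$ with at most $h'+\alpha/64\le\alpha$ edges and cost at most $c(g')+\theta/16$. Substitute it into a walk attaining $x(g)\le\theta/8$. The result has at most $k_g+\alpha$ edges and costs at most $c(g)+\theta/2$. So the graph of $g'$ in the next stage lies in $\Gamma^{\theta/2}(g)$.

The splitters are cut vertices of $\Gamma^{\theta/2}(g)$. By Fact 2.2(2), replacing any segments of $P(g)$ by paths from the children's graphs gives a path in $\Gamma^\theta(g)$. Now take the path witnessing that the parents are serial, and substitute $P(g)$ for each parent. It witnesses that the children are serial. ∎

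**Lemma 5.14.** *Let $X$ be the number of cold gaps with positive doubt before step 1. Then $\mathbb EX=O(J)$. Splitting increases the cost by at most $\theta X$, and it aborts only if $X>K/64$.*

*Proof.* Fix a cohort. Let $u_g$ be the number of vertices of $P(g)$ that are not cut vertices of $\Gamma^\theta(g)$. By Fact 2.2(3), some $a_g$–$b_g$ path in $\Gamma^\theta(g)$ omits at least $u_g/2$ vertices of $P(g)$. The cohort is serial, so these paths form chains. The $i$-th largest value of $u_g$ is thus at most $2\Lambda/i^{3/2}$.

A gap has positive doubt only if one of its $u_g$ vertices is sampled, or if $h'$ consecutive inner vertices of $P(g)$ are all unsampled. The cohort has at most $n$ such stretches, and each is unsampled with probability at most $1/n$. Its expected contribution to $X$ is therefore at most
$$1+\sum_{i\ge1}\min\{1,\,2p\Lambda/i^{3/2}\}\le1+3(2p\Lambda)^{2/3}.$$
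Summing over the cohorts and using $\Lambda/H=\Omega(1)$ gives $\mathbb EX=O(J)$.

Splitting a gap increases the cost by at most $x(g)\le\theta/8$, and $x(g)=0$ if $d(g)=0$. This proves the cost bound.

Finally, let $X\le K/64$. Either step 1 removes all gaps of positive doubt, or it selects a gap of doubt zero at some point. In both cases all remaining doubts are at most $\sigma$, so step 2 returns "pass". ∎

*Proof of Lemma 5.4.* Run Algorithms 5.5, 5.7 and 5.12 in order. By Lemmas 5.6, 5.8 and 5.14, the cost increases by $O(\theta(K+X))$.

By Lemmas 5.9 and 5.10, at most $K/128+O(J)$ legs fail. So promotion cannot abort once $K$ exceeds a constant multiple of $J$. By Markov's inequality, splitting aborts with probability $O(J/K)$.

It remains to check validity at the next scale, which is $h$. The cold gaps have limit $h'=h/64$, and the cohorts are serial by Lemma 5.13. There are at most $2K$ stubs and outer gaps of proposals, each with limit at most $h$. The other hot gaps are at most $K/64$ failed legs and at most $K/64$ gaps made hot during splitting, each with limit at most $64h$. The sum in Definition 5.3 is therefore at most $4K=16K/4$. ∎

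## 6 Universal Near-Optimality via Skeletons

In this section, we prove the second part of Theorem 1.1. Together with Theorem 4.1, it gives the following corollary.

**Corollary 6.1.** *For $\varepsilon\le1$ and $0<\delta\le\varepsilon/(5\sqrt n)$, Algorithm 6.2 is universally optimal up to a factor of $\log^{10}(n/\delta)$ for releasing a shortest $s$–$t$ path. It runs in polynomial time.*

**Removing forced edges.** We first contract every edge $uv$ that lies on all $s$–$t$ paths. In the directed case, we beforehand delete the edge $vu$ and all other edges that leave $u$ or enter $v$, since no $s$–$t$ path uses them. This public operation preserves the $s$–$t$ paths and their errors, and chains lift to the original graph.

If the path is unique, we output it. Otherwise, Menger's theorem now gives two edge-disjoint $s$–$t$ paths. One of them omits at least half of the edges of any given $s$–$t$ path. Hence
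$$\text{every }s\text{–}t\text{ path has at most }2\Lambda\text{ edges.}\tag{4}$$

**Choosing the first scale.** Let $c_H$ be the least weight of an $s$–$t$ path with at most $H$ edges. For each $H=64^3,64^4,\dots$ with $H/64<n$, use a batch of size 1 to Select between "no", with score 0, and "yes", with score $4\kappa H-(c_{H/64}-c_H)$. If $c_{H/64}=\infty$, answer "yes" directly. Let $H_0$ be the largest scale with answer "yes", or $64^2$ if there is none.

The sensitivity is $2H$. A "yes" therefore implies that some $s$–$t$ path has more than $H/64$ edges, and a "no" implies $c_{H/64}-c_H\le6\kappa H$. By (4), these differences vanish once $H/64\ge2\Lambda$. We obtain
$$H_0\le64^2\Lambda,\qquad c_{H_0}\le\mathrm{dist}(s,t)+O(\kappa\Lambda).\tag{5}$$

**Algorithm 6.2.** For $K_0=64,128,256,\dots$, up to the first value that is at least $n^3$, make the following *attempt*.

1. Start with $(H,K)=(H_0,K_0)$ and a single hot gap from $s$ to $t$, with limit $H_0$ and toll 0.
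2. While $H\ge64^2$, run a stage and replace $(H,K)$ by $(H/64,16K)$. If a stage aborts, go to the next attempt.
3. Reroute once more, allowing $32K$ steps and using legs with limit 1 and toll 0. Every gap is now an edge or a single vertex. Erase the loops of the resulting walk, output it, and stop.

If all attempts abort, add Laplace noise of scale $2|E|/\varepsilon$ to each weight, round negative weights up to zero, and output a shortest path.

*Proof of Theorem 1.1(2).* **Privacy and running time.** There are $O(\log n)$ attempts, each with $O(\log n)$ stages of $O(\log n)$ batches. By Fact 2.3, all batches together are $(\varepsilon/2,\delta)$-DP. The stable releases are free, and the fallback is $\varepsilon/2$-DP.

The scores are computed by bounded-length dynamic programs and bottleneck-path computations. In particular, an edge belongs to $\Gamma^\tau(g)$ exactly when the cheapest sufficiently short walk through it costs at most $c(g)+\tau$. All skeletons and auxiliary graphs have polynomial size.

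**Error of one attempt.** At step 3 we have $H=64$. The cold gaps have limit 1 and form at most $K/4+1$ intervals. The optimal paths of the hot gaps need at most $16K$ legs of limit 1. As in Lemma 5.6, this step increases the cost by $O(\kappa K^{3/2})$. Tolls are nonnegative, so the output weighs at most the cost of the final skeleton.

Put $J_0=(\Lambda/H_0)^{2/3}\log^{5/3}n$. From one stage to the next, $K$ and $J$ are multiplied by 16, while $H\sqrt K$ is divided by 16. The bounds of Lemma 5.4 are thus the same at every stage.

Let $K^*$ be a power of two of order $J_0\log n$, with a sufficiently large constant. Conditioned on starting, an attempt with $K_0\ge K^*$ aborts with probability at most $1/4$. Conditioned on starting, any attempt contributes
$$O\big(\kappa H_0\sqrt{K_0}\,(K_0+K^*)\log n\big)\tag{6}$$
to the expected error, in addition to the loss in (5).

**Total error.** The attempt with $K_0=2^iK^*$ starts with probability at most $4^{-i}$, whereas (6) grows like $2^{3i/2}$. The attempts with $K_0\le K^*$ also form a geometric series. The fallback has expected error $O(n^3\log n/\varepsilon)$. This is within (6) for the next value of $K_0$, so we may count it as one more attempt.

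Conditioned on any value of $H_0$, the expected error is therefore
$$O\big(\kappa\Lambda+\kappa H_0(K^*)^{3/2}\log n\big)=O(\kappa\Lambda\log^5n)=O\!\left(\frac{\Lambda\log^{10}(n/\delta)}\varepsilon\right).\qquad∎$$
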